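# The Best Interpolating Classifier on Separable Data: A Universal Law for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable dataset can be fitted by infinitely many linear classifiers. Salehi, Abbasi and Hassibi asked which of them estimate the true parameter best, and proposed the generalized margin maximizer (GMM) as a way to exploit its structure. We answer their question for Gaussian features in the proportional regime. We compute the smallest asymptotic generalization error of any estimator that interpolates the labels. The answer is universal: it is an explicit function of the Bayes error, the link function and the overparameterization ratio. It holds for every monotone link and every prior of concentrated norm, with no independence, symmetry or convexity assumption, at all sample sizes except a vanishing fraction where the Bayes error jumps. The optimal interpolator is the projection of the posterior mean onto the cone of separators. It is asymptotically unique, and with noisy labels its margin is zero. Finally, unless the Bayes error vanishes, no GMM is optimal: all convex potentials miss the optimum by at least a fixed positive amount.

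## 1. Introduction

A linear classifier with enough parameters can fit its training labels, noisy or not, in many ways. The learning rule decides which fit is returned, and the classical choice is the separator of largest margin. Salehi, Abbasi and Hassibi [19] showed that this choice can be improved when the true parameter is structured. Their generalized margin maximizer minimizes a convex potential under the usual margin constraints, and they computed its error for each potential.

The question behind their work is which interpolator one should choose. A formula for each potential does not settle it, because it says nothing about other rules. In this paper we optimize over all rules. We find the exact cost of having to fit the labels, and we show that margin maximization pays more than this cost whatever potential is used.

### 1.1 Prior work

The separability threshold was found in [4, 19]. Exact errors are known for particular interpolators: the max-margin classifier [8, 13], its $\ell_1$ version [12], the GMM [19], and a linear programming rule [14]. Montanari, Zhong and Zhou [14] bound the errors of all points in the set of interpolators. Chen and El Alaoui [6] determine the error of a uniformly random point of that set and its large deviations. These results on the whole set describe which interpolators exist, but not which can be identified from the data.

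Without the interpolation constraint, the Bayes error for i.i.d. priors is due to Barbier et al. [2]. For noiseless labels the posterior mean itself interpolates. Its optimality goes back to Watkin [23], and its advantage over the max-margin classifier is quantified in [1]. For noisy labels the posterior mean does not interpolate, and these results give only a lower bound.

In linear regression, optimal interpolators have been found among rules linear in the responses [16] and among separable convex potentials [21]. Cheng and Barber [7] bound the cost of overfitting under general priors, and Celentano and Montanari [5] study the limits of convex penalties. In regression the interpolators form an affine space. In classification they form a random polyhedral cone, whose active faces depend on the posterior.

### 1.2 Summary of contributions

- Theorem 1 gives the exact error of the best interpolating estimator for an arbitrary prior.
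- Theorem 2 shows that this estimator is asymptotically unique and gives the law of its training margins.
- Theorem 3 shows that every GMM is strictly suboptimal, uniformly over priors and convex potentials.

The difficulty is that the posterior mean and the cone are built from the same data. The convex Gaussian min-max theorem [20] therefore does not apply to the projection. For a general prior, no replica formula or message-passing description of the posterior is available either. We instead remove one sample from the posterior and from the projection simultaneously. Their dependence is then carried by one additional scalar, which a trace identity determines.

The leave-one-out method for convex estimators comes from El Karoui et al. [10]; see [18] for its use on posteriors. From Reeves and Pfister [17] we take the idea that the posterior decorrelates when one more sample changes little. We also use the approximate Gaussianity of random projections [9] and the Wasserstein bound of Montanari and Zhou [15].

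Section 2 sets up the problem, Section 3 states the results, and Section 4 specializes them. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notations

$\mathrm{Rad}(r)$ is the law on $\{\pm1\}$ with mass $r$ at $+1$, and $t_\pm=\max(\pm t,0)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Distances between probability laws are bounded-Lipschitz distances. The letter $K$ denotes constants independent of the dimension and of the prior. "With high probability" means with probability tending to one.

### 2.2 Mathematical setup

The parameter $w^\star\in\mathbb R^p$ is drawn from a prior $\Pi_p$. Given $w^\star$, the samples are i.i.d. with
$$x_i\sim\mathcal N(0,I_p/p),\qquad y_i\sim \mathrm{Rad}(\rho(z_i)),\qquad z_i=x_i^Tw^\star .$$
The link $\rho:\mathbb R\to[0,1]$ is fixed, nondecreasing and nonconstant. It may be discontinuous. We observe $n$ samples, with $p/n\to\delta$. The set of interpolators and the generalization error are
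$$\mathcal W=\{w:\ y_ix_i^Tw>0\text{ for all }i\le n\},\qquad GE(w)=\frac1\pi\arccos\frac{w^Tw^\star}{\|w\|\,\|w^\star\|}.$$
Thus $GE(w)$ is the probability that $w$ and $w^\star$ classify a fresh point differently.

Let $Z,G$ be independent standard normals and $Y\sim\mathrm{Rad}(\rho(Z))$. We work in the separable regime of [4, 19]:
$$\delta>\delta^*:=\inf_{s\in\mathbb R}\mathbb E(G-sYZ)_+^2 .$$

An *estimator* is any function of the data and of independent randomness. It may use $\Pi_p$ and $\rho$, and its running time is unrestricted. It is *interpolating* if it lies in $\mathcal W$ with high probability.

Let $m_j$ be the posterior mean given the first $j$ samples, and put
$$\mathrm{mmse}(j)=\frac1p\mathbb E\|w^\star-m_j\|^2,\qquad m=m_n,\qquad q_p=\frac{\|m\|^2}{p}.$$

**Assumption 1.** Almost surely, $\big|\,\|w^\star\|/\sqrt p-1\big|\le 1/\log p$.

A signal strength $\kappa\ne1$ is absorbed by replacing $\rho(t)$ with $\rho(\kappa t)$. If the bound holds only with high probability, we condition the prior on it. This changes the model by $o(1)$ in total variation.

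**Assumption 2 (no jump).** With $k=\lceil p/\sqrt{\log p}\,\rceil$, we have $\mathrm{mmse}(n-k)-\mathrm{mmse}(n+k)\to0$.

**Remark 1.** Every prior satisfies Assumption 2 at almost all sample sizes. The differences are nonnegative, and their sum over all $n\ge k$ is at most $3k$ for large $p$. Hence only $O(p/(\log p)^{1/4})$ of them exceed $(\log p)^{-1/4}$.

The central object of the paper is the projection of the posterior mean onto the closed cone $\overline{\mathcal W}=\{w:y_ix_i^Tw\ge0\text{ for all }i\le n\}$:
$$w_{\rm opt}=\arg\min_{w\in\overline{\mathcal W}}\|w-m\|^2 .\tag{1}$$
Adding a vanishing multiple of the max-margin classifier moves $w_{\rm opt}$ into $\mathcal W$ without changing its asymptotic error. We therefore regard it as an interpolating estimator.

## 3. Main Results

The results are expressed through a scalar model.

**Definition 1.** For $q\in(0,1]$ let $V=1-q$. Take independent $\omega\sim\mathcal N(0,q)$ and $\xi,G\sim\mathcal N(0,1)$, and set
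$$Z=\omega+\sqrt V\xi,\qquad Y\sim\mathrm{Rad}(\rho(Z)),\qquad e=e_V(\omega,Y)=\mathbb E[Z\mid\omega,Y]-\omega .$$
Define
$$f(\sigma,\tau)=\mathbb E\Big(\sigma G-Y\big(\omega+(1-\tau)e\big)\Big)_+^2-\delta\,(\sigma^2+qV\tau^2).$$
Let $\bar\sigma$ be the smallest $\sigma\ge0$ with $\max_{\tau\in[0,1]}f(\sigma,\tau)\le0$. Let $\bar\tau$ be the smallest maximizer of $f(\bar\sigma,\cdot)$ on $[0,1]$. Finally, set
$$\boxed{\ \mathcal E(q,\delta)=\frac1\pi\arccos\frac{q}{\sqrt{q+\bar\sigma^2}}\ }$$

Here $\omega$ represents the Bayes prediction of a logit before its label is seen, and $e$ is the correction after it is seen. For $V>0$, monotonicity of $\rho$ and differentiation of the Gaussian density give
$$Ye>0,\qquad e=V\,\partial_\omega\log\mathbb P(Y\mid\omega),\qquad V(1+\partial_\omega e)=\mathrm{Var}(Z\mid\omega,Y)>0.\tag{2}$$

### 3.1 Generalization error of the best interpolator

**Theorem 1 (Universal law).** *Let $\delta>\delta^*$ and let Assumptions 1 and 2 hold. Suppose that $q_p$ converges in distribution to a possibly random limit $q$, as it always does along a subsequence. Then $q>0$ and $\bar\sigma$ exists almost surely, and*
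$$\big(q_p,\ GE(m),\ GE(w_{\rm opt})\big)\xrightarrow{D}\Big(q,\ \tfrac1\pi\arccos\sqrt q,\ \mathcal E(q,\delta)\Big).$$
*Every estimator satisfies $GE(\hat w)\ge GE(m)-o_P(1)$. Every interpolating estimator satisfies*
$$GE(\hat w)\ge GE(w_{\rm opt})-o_P(1).$$

**Remark 2.** Interpolation costs exactly as much as adding independent noise of variance $\bar\sigma^2$ to each coordinate of the Bayes estimator. Two priors with the same Bayes error have the same cost, however different their structures are.

**Remark 3.** Taking $\tau=0$ and applying Jensen's inequality gives the first bound below. The second holds for $\delta>1$ and follows from $(a+b)_+^2\le a_+^2+2a_+b+b^2$ and $Ye\ge0$:
$$\frac{\mathbb E\,(Y(\omega+e))_-^2}{\delta}\ \le\ \bar\sigma^2\ \le\ \frac{\mathbb E\,(Y\omega)_-^2}{\delta-1}.$$
The left side is positive unless $Y=\mathrm{sign}(Z)$ almost surely. For $V=0$ this is immediate, and for $V>0$ it follows by letting $\omega\to\pm\infty$. So fitting noisy labels always has a positive cost.

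### 3.2 Margins of the best interpolator

From now on in this section, $q$ is deterministic. Put
$$\bar S=Y\big(\omega+(1-\bar\tau)e\big)-\bar\sigma G .$$

**Theorem 2 (Uniqueness and margin law).** *Under the assumptions of Theorem 1, $\bar\tau<1$. Let $\hat w$ be an interpolating estimator with $\|\hat w\|=\sqrt p$ and $GE(\hat w)\xrightarrow{P}\mathcal E(q,\delta)$. Then the angle between $\hat w$ and $w_{\rm opt}$ tends to zero in probability. The empirical law of the pairs $(y_iz_i,\ y_ix_i^T\hat w)$ converges in probability to the law of*
$$\Big(YZ,\ \bar S_+\big/\sqrt{q+\bar\sigma^2}\Big).$$

With noisy labels, this law puts positive mass on margin zero. An optimal separator therefore passes asymptotically through a positive fraction of the training points.

### 3.3 Suboptimality of margin maximization

For a convex potential $\psi_p:\mathbb R^p\to\mathbb R$, the GMM of [19] is
$$\hat w_\psi\in\arg\min\{\psi_p(w):\ y_ix_i^Tw\ge1\text{ for all }i\le n\}.$$
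We assume that the minimum is attained with high probability, and we break ties by the smallest Euclidean norm. The potential may depend on $p$, $n$, $\Pi_p$ and $\rho$, but not on the data. It need not be separable, symmetric or smooth.

**Theorem 3 (No GMM is optimal).** *Under the assumptions of Theorem 1, suppose that $q<1$ is deterministic. There is $\eta>0$, depending only on $(\rho,\delta,q)$, such that for every sequence of convex potentials,*
$$\mathbb P\big\{GE(\hat w_\psi)\ge\mathcal E(q,\delta)+\eta\big\}\to1 .$$

The reason is that a GMM is determined by its support vectors. The optimal interpolator also responds to the points that it classifies comfortably, through the term $(1-\bar\tau)e$.

## 4. Optimal Interpolation for Various Structures

### 4.1 Independent entries

For the Gaussian, sparse and binary models of [19], the value of $q$ is known, and the answer is fully explicit.

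**Corollary 1.** *Let the entries of $w^\star$ be i.i.d. copies of a nonconstant $W\sim P_0$ with all moments finite and $\mathbb EW^2=1$. Let $\delta>\delta^*$ be such that*
$$q\mapsto\inf_{r\ge0}\Big\{\mathbb E\log\!\int e^{rWw+\sqrt rGw-rw^2/2}\,dP_0(w)-\frac{rq}2\Big\}+\frac1\delta\,\mathbb E\log\mathbb P(Y\mid\omega)$$
*has a unique maximizer $q^*$ on $[0,1]$. This holds for almost every $\delta$ [2]. Then the smallest asymptotic error of an interpolating estimator is $\mathcal E(q^*,\delta)$. If $q^*<1$, the errors of all GMMs are bounded away from this value.*

This includes the hard phase, where no efficient Bayes-optimal algorithm is known. Projection is a contraction, so $m$ may be replaced in (1) by any estimator within $o_P(\sqrt p)$ of it. Whenever message passing attains the Bayes mean-squared error, one further quadratic program gives an optimal interpolator in polynomial time.

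### 4.2 Dependent entries and correlated features

Block-sparse and low-rank priors, and priors defined by generative networks, need no separate analysis. Once the norm is fixed, they enter only through $q$.

The theorems also cover features $x_i\sim\mathcal N(0,\Sigma_p/p)$ for any known invertible $\Sigma_p$. The substitution $w\mapsto\Sigma_p^{1/2}w$ preserves interpolation, the test error and convexity of potentials. It changes only the prior, to which the assumptions are then applied.

### 4.3 Very informative priors

If $w^\star$ can be estimated consistently, then $q=1$ and $e=0$. In this case $\bar\sigma$ is the smallest solution of $\mathbb E(\sigma G-YZ)_+^2\le\delta\sigma^2$. This agrees with the edge of the range of errors in $\mathcal W$ given in [6, Eq. (3.7)], as it should for a learner who effectively knows $w^\star$.

## 5. Conclusion and Future Directions

The best interpolating classifier is the projected posterior mean. Its error depends on the prior only through the Bayes error, and when the Bayes error is positive no convex potential attains it. Three questions remain open: the behavior at a jump of the Bayes error, the exact size of the gap in Theorem 3, and whether a nonconvex potential can close that gap.

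# Appendix

Let $X$ be the matrix with rows $x_i^T$, and let $A=\mathrm{diag}(y)X$. We have $\|X\|\le K$ with high probability. Write $P(1|z)=\rho(z)$ and $P(-1|z)=1-\rho(z)$. The facts that we need about the cone itself are collected in Lemma 7 of Appendix D, whose proof is independent of the rest.

## A. Proof of Theorems 1 and 2

The proof has four steps.

1. We reduce the problem to computing $\|w_{\rm opt}\|$.
2. We smooth the constraints and find the effect of removing one sample.
3. We derive a system of scalar equations.
4. We remove the smoothing and solve the system.

### A.1 Reduction to a projection

Let $C_j$ be the posterior covariance given $j$ samples, and let $d_j=\mathbb E\|m_{j+1}-m_j\|^2$. Since $(m_j)$ is a martingale,
$$d_j=p\,(\mathrm{mmse}(j)-\mathrm{mmse}(j+1)),\qquad \sum_jd_j\le(1+o(1))p .$$

**Lemma 1.** $\mathbb E\|C_j\|_F^2\le K\big(p\,d_j+p^2/\log^2p\big)$.

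*Proof.* Let $\langle\cdot\rangle$ be the posterior average given $j$ samples, and let $u=w-m_j$. A new sample $(x,y)$ gives
$$m_{j+1}-m_j=\frac{y\,\langle u\,\rho(x^Tw)\rangle}{\langle P(y|x^Tw)\rangle}.$$
The denominator is at most one. Bessel's inequality for the orthonormal coordinates of $\sqrt p\,x$ then gives
$$d_j\ge\mathbb E\|\langle u\rho(x^Tw)\rangle\|^2\ge\frac1p\,\mathbb E\big\|\langle\rho_1(\|w\|/\sqrt p)\,uw^T\rangle\big\|_F^2,$$
where $\rho_1(r)=\mathbb E[G\rho(rG)]/r$. This function is smooth and positive on $(0,\infty)$. By Assumption 1, the last matrix differs from $\rho_1(1)C_j$ by at most $Kp/\log p$ in Frobenius norm. ∎

Assumption 2 gives $d_n=o(p)$, so $\mathbb E\|C_n\|_F=o(p)$. For an estimator $\hat w$, the conditional variance of $\hat w^Tw^\star$ is $\hat w^TC_n\hat w$. Therefore
$$\hat w^Tw^\star=\hat w^Tm+o_P(\sqrt p\,\|\hat w\|).\tag{3}$$
This and the Cauchy–Schwarz inequality prove the claims about $GE(m)$.

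Projection onto a convex cone satisfies $w_{\rm opt}^Tm=\|w_{\rm opt}\|^2$. For all $w\in\overline{\mathcal W}$ it also satisfies
$$w^Tm\le w^Tw_{\rm opt},\qquad\|w-w_{\rm opt}\|^2\le\|w-m\|^2-\|w_{\rm opt}-m\|^2.\tag{4}$$
Apply (3) and (4) to the max-margin classifier and use Lemma 7(c). This gives
$$\sqrt{q_p}\ \ge\ \frac{\|w_{\rm opt}\|}{\sqrt p}\ \ge\ c_1-o_P(1),\qquad \cos\pi GE(w_{\rm opt})=\frac{\|w_{\rm opt}\|}{\sqrt p}+o_P(1).\tag{5}$$
For any interpolating estimator, (3)–(5) yield
$$\Big\|\frac{\hat w}{\|\hat w\|}-\frac{w_{\rm opt}}{\|w_{\rm opt}\|}\Big\|^2\le K\big(\cos\pi GE(w_{\rm opt})-\cos\pi GE(\hat w)\big)+o_P(1).\tag{6}$$
This proves optimality and asymptotic uniqueness. It remains to compute the norm and the margins of $w_{\rm opt}$.

Put $M=\sqrt{\log p}$. Call a sample size $j$ *calm* if $d_{j-2}+d_{j-1}+d_j\le4M$. For large $p$, every interval of $k$ sample sizes contains a calm one. Choose calm sizes $n_-\in[n-k,n]$ and $n_+\in[n,n+k]$. Until the last step of A.4, $n$ stands for one of these. Equations (3)–(5) hold at calm sizes too.

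### A.2 Leaving one sample out

Fix an integer $L\ge1$. Constants in A.2 and A.3 may depend on $L$. Let $\ell$ be the $C^2$ convex function that vanishes on $[0,\infty)$ and has $\ell''(t)=L\min(1,t_-)$. Define
$$v=\arg\min_w\ \tfrac12\|w-m\|^2+\sum_{i}\ell(y_ix_i^Tw).$$
Set $t_i=x_i^Tv$, $\lambda_i=-y_i\ell'(y_it_i)$ and $\ell_i''=\ell''(y_it_i)$. Stationarity reads
$$v=m+\sum_i\lambda_ix_i .\tag{7}$$
With $C=C_n$, define
$$H=I+\sum_i\ell_i''x_ix_i^T,\qquad\chi=\frac{\mathrm{tr}\,H^{-1}}p,\qquad c=\frac{\mathrm{tr}(H^{-1}C)}{\mathrm{tr}\,C},$$
where $0/0=0$. Both $\chi$ and $c$ lie in $[0,1]$. The scalar $c$ carries the dependence between the posterior and the cone.

A superscript $(i)$ means that an object is recomputed without sample $i$, including the posterior mean in the objective. Let $\langle\cdot\rangle_i$ be the corresponding posterior average. Put
$$\omega_i=x_i^Tm^{(i)},\qquad\zeta_i=x_i^Tv^{(i)},\qquad e_i=x_i^T(m-m^{(i)}),\qquad s_i=x_i^TCx_i .$$
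We write $\approx$ when a difference tends to zero in probability. The samples are exchangeable, so such statements hold uniformly in $i$.

Calmness and Lemma 1 give
$$\|m-m^{(i)}\|=O_P(\sqrt M),\qquad\|C\|_F+\|C^{(i)}\|_F=O_P(p/\log p).\tag{8}$$
Given $x_i$ and the other samples, $y_i$ has law $y\mapsto\langle P(y|x_i^Tw)\rangle_i$. Hence
$$\mathbb P\{\langle P(y_i|x_i^Tw)\rangle_i<\epsilon\}\le2\epsilon .\tag{9}$$

**Lemma 2 (Stability).** *At any sample size, $\mathbb Et_i^4\le K$ and $\|v-v^{(i)}\|\le\|m-m^{(i)}\|+O_P(1)$.*

*Proof.* Let $\mathrm{Prox}_i$ be the proximal map of $\sum_{j\ne i}\ell(y_jx_j^T\cdot)$. It is monotone and 1-Lipschitz, and it fixes $0$. We have
$$v^{(i)}=\mathrm{Prox}_i(m^{(i)}),\qquad v=\mathrm{Prox}_i(m+\lambda_ix_i).$$
Put $\tilde v=\mathrm{Prox}_i(m)$. Since $y_i\lambda_i\ge0$, monotonicity gives $y_it_i\ge y_ix_i^T\tilde v$. Thus $|\lambda_i|\le L|x_i^T\tilde v|$. Also $\|v-\tilde v\|\le|\lambda_i|\|x_i\|$. It therefore suffices to bound the sixth moment of $x_i^T\tilde v$.

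Condition on the other samples, and consider the set
$$\mathcal K_\epsilon=\{\langle g(w)\,w\rangle_i:\ 0\le g\le1/\epsilon,\ \langle g\rangle_i=1\}.$$
It is independent of $x_i$. By (9), it contains $m$ with probability at least $1-2\epsilon$. The Sudakov–Fernique inequality [22] and Hölder's inequality give, for either sign,
$$\mathbb E\sup_{b\in\mathcal K_\epsilon}\pm x_i^T\mathrm{Prox}_i(b)\le\mathbb E\sup_{b\in\mathcal K_\epsilon}x_i^Tb\le\epsilon^{-1/8}\,\mathbb E\langle(x_i^Tw)^8\rangle_i^{1/8}\le K\epsilon^{-1/8}.$$
Each supremum on the left is a 2-Lipschitz function of $\sqrt p\,x_i$. Gaussian concentration, with $\epsilon=r^{-8}$, gives
$$\mathbb P\{|x_i^T\tilde v|>(K+1)r\}\le2r^{-8}+2e^{-r^2/8}\qquad(r\ge1).$$
The sixth moment is therefore bounded. ∎

Let $B=(H^{(i)})^{-1}$ and $V_i=\mathrm{tr}\,C^{(i)}/p$. By Assumption 1 and (8), $V_i\approx\mathrm{tr}\,C/p\approx1-q_p$. Let $s_V(\omega,y)$ denote $\mathrm{Var}(Z\mid\omega,Y=y)$ in Definition 1.

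**Lemma 3 (Response of the posterior).** *We have $e_i\approx e_{V_i}(\omega_i,y_i)$, $s_i\approx s_{V_i}(\omega_i,y_i)$ and $e_i^2+s_i=O_P(V_i)$. Moreover, there is $b_i\in[0,1]$ such that*
$$x_i^TB(m-m^{(i)})\approx b_ie_i,\qquad x_i^TCBx_i\approx b_is_i,\qquad\frac{\mathrm{tr}(BC)}p\approx b_iV_i .$$

*Proof.* Write $x=x_i$ and $u=w-m^{(i)}$, and let $x'$ be an independent copy of $x$. Fix $y\in\{\pm1\}$, a polynomial $F$, and a uniformly bounded function $g(w)$ that may depend on the other samples. We claim that
$$\big\langle g\,F(x^Tu,x^TBu)P(y|\omega_i+x^Tu)\big\rangle_i\approx\big\langle g\,\mathbb E_{x'}F(x'^Tu,x'^TBu)P(y|\omega_i+x'^Tu)\big\rangle_i .\tag{10}$$

Square the difference and integrate over $x$. Each resulting term is an average of $g(w^1)g(w^2)\Psi(\Sigma)$ over two independent posterior draws. Here $\Sigma$ is the covariance of five Gaussian variables, namely $\omega_i$ and the two arguments of $F$ for each draw. The function $\Psi$ is the same in every term, and it is bounded on bounded sets. It is continuous wherever both arguments of $P(y|\cdot)$ have positive variance, because $\rho$ has countably many discontinuities. For the square of the left side, these variances are $\|w^a\|^2/p\to1$.

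The matrices $\Sigma$ in the different terms differ only in the entries
$$\frac{(m^{(i)})^TB^ru^a}{p}\quad(r=0,1),\qquad\frac{(u^1)^TB^ru^2}{p}\quad(r=0,1,2).$$
Since $\|B\|\le1$, each of these has posterior mean square at most $K\|C^{(i)}\|_F/p\approx0$. Uniform continuity on a compact set proves (10).

Next,
$$\|u\|^2/p=\|w\|^2/p-\|m^{(i)}\|^2/p-2u^Tm^{(i)}/p$$
concentrates at $V_i$ under $\langle\cdot\rangle_i$. By the same continuity, we may replace the variance of $x'^Tu$ by $V_i$. Also $\mathbb E[x'^TBu\mid x'^Tu]=b(w)\,x'^Tu$, where $b(w)=u^TBu/\|u\|^2\in[0,1]$. Set
$$b_i=\langle b(w)\rangle_i,\qquad N_r=\mathbb E_\xi\big[(\sqrt{V_i}\xi)^rP(y|\omega_i+\sqrt{V_i}\xi)\big].$$
Then (10) gives
$$\langle g\,(x^Tu)^rP(y|x^Tw)\rangle_i\approx\langle g\rangle_iN_r\quad(r=0,1,2),$$
$$\langle(x^Tu)^{r-1}(x^TBu)P(y|x^Tw)\rangle_i\approx b_iN_r\quad(r=1,2).$$

These hold for both labels, so they hold for $y=y_i$. By (9), we may divide by $\langle P(y_i|x^Tw)\rangle_i$, which turns the left sides into averages over the full posterior. The resulting means and covariances give the four approximations involving $e_i$ and $s_i$. For the trace, take $g=u^TBu/p$ and $r=0$, and use $\langle g\rangle_i\approx b_iV_i$ and (8).

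Finally, $e_i^2+s_i$ is the full posterior mean of $(x_i^Tu)^2$. Its expectation given the other samples is exactly $V_i$. ∎

**Lemma 4 (Response of the projection).**
$$t_i\approx\zeta_i+c\,e_i+\chi\lambda_i,\qquad x_i^TH^{-1}x_i\approx\frac{\chi}{1+\chi\ell_i''},\qquad x_i^TCH^{-1}x_i\approx\frac{c\,s_i}{1+\chi\ell_i''}.$$

*Proof.* Put $\Delta=v-v^{(i)}$, so that $\|\Delta\|=O_P(\sqrt M)$. Since $x_i$ is independent of the other samples,
$$x_i^TBx_i\approx\frac{\mathrm{tr}B}p,\qquad\max_{j\ne i}|x_j^TBx_i|=O_P\Big(\sqrt{\tfrac{\log p}p}\Big).\tag{11}$$
Subtract the two stationarity equations and expand $\ell'$. As $\ell''$ is Lipschitz,
$$\Delta=B\Big(m-m^{(i)}+\lambda_ix_i+\sum_{j\ne i}r_jx_j\Big),\qquad\sum_{j\neq i}|r_j|\le K\|X\Delta\|^2=O_P(M).$$
Multiply by $x_i^T$. By (11) and Lemma 3,
$$t_i\approx\zeta_i+b_ie_i+\lambda_i\,\mathrm{tr}B/p .$$

Let $\tilde H=H-\ell_i''x_ix_i^T$. Then $\tilde H-H^{(i)}=\sum_{j\ne i}r_j'x_jx_j^T$ with $\|r'\|\le K\|X\Delta\|=O_P(\sqrt M)$. Consequently $\|H^{-1}-B\|_F=O_P(\sqrt M)$. Together with (8), this gives
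$$\mathrm{tr}B/p\approx\chi,\qquad\mathrm{tr}(BC)/p\approx\mathrm{tr}(H^{-1}C)/p .$$
By Lemma 3, $(c-b_i)V_i\approx0$. Since $e_i^2+s_i=O_P(V_i)$, we get $(c-b_i)e_i\approx0$ and $(c-b_i)s_i\approx0$. The first claim follows.

For the other two claims, (11) gives
$$\|\tilde H^{-1}x_i-Bx_i\|\le\Big\|\sum_{j\ne i}r_j'(x_j^TBx_i)x_j\Big\|=O_P\Big(\sqrt{\tfrac{M\log p}p}\Big).$$
Exchangeability and the bound $\sum_j\|Cx_j\|^2\le\|X\|^2\|C\|_F^2$ give $\|Cx_i\|=O_P(\sqrt p/\log p)$. The product of these two bounds tends to zero. Now use Lemma 3 and the identity
$$H^{-1}x_i=\tilde H^{-1}x_i\big/(1+\ell_i''x_i^T\tilde H^{-1}x_i).\qquad∎$$

**Lemma 5 (Empirical law).** *Let $Q$ be the Gram matrix of $(w^\star,m,v)/\sqrt p$. For bounded Lipschitz $F$,*
$$\frac1n\sum_iF(z_i,\omega_i,\zeta_i,y_i)\approx\mathbb E_QF(Z,\omega,\zeta,Y),$$
*where under $\mathbb E_Q$ we have $(Z,\omega,\zeta)\sim\mathcal N(0,Q)$ and $Y\sim\mathrm{Rad}(\rho(Z))$.*

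*Proof.* Write $F_i$ for the $i$th summand. By exchangeability, it suffices to show
$$\mathbb E(F_1-\mathbb E_QF)(F_2-\mathbb E_QF)\to0 .$$
By calmness and Lemma 2, removing a second sample moves $m^{(1)}$ and $v^{(1)}$ by $O_P(\sqrt M)$. These increments are independent of $x_1$. Hence $\omega_1\approx x_1^Tm^{(12)}$ and $\zeta_1\approx x_1^Tv^{(12)}$, and likewise for sample 2. Also $Q\approx Q^{(12)}$, and $\mathbb E_QF$ is continuous in $Q$ when $Q_{11}>0$. After these replacements, the two factors are independent and centered given $w^\star$ and the remaining samples. ∎

### A.3 A nonlinear system of equations

We first record the moment bounds needed to pass to limits. The empirical means of $t_i^4$, $(x_i^Tm)^4$ and $s_i^2$ are $O_P(1)$, by Lemma 2 and the conditional Jensen inequality. The same holds for $|x_i^TCH^{-1}x_i|^{4/3}$, because
$$|x_i^TCH^{-1}x_i|^{4/3}\le s_i^2+x_i^TH^{-1}CH^{-1}x_i,\qquad\sum_ix_i^TH^{-1}CH^{-1}x_i\le\|X\|^2\,\mathrm{tr}\,C .$$

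Consider the Gram matrix of $(w^\star,m,v,w_{\rm opt})/\sqrt p$, the scalars $\chi$ and $c$, the joint empirical law of the per-sample quantities, and the moments and error terms above. This collection is tight. Along a subsequence it converges in distribution, jointly for $n_\pm$ and all integers $L$. By Skorokhod's representation, we may assume almost sure convergence and fix an outcome. The limits are then constants. We keep the same letters for them, and $\mathbb E$ now refers to the limiting empirical law.

By (5), $q>0$. Let
$$a=\lim\frac{v^Tm}{\|m\|^2},\qquad\sigma^2=\lim\frac{\|v-am\|^2}p,\qquad\tau=a-c .$$
By (3) and Lemma 5, $(Z,\omega,Y)$ has the law in Definition 1, and $\zeta-a\omega$ is an independent $\mathcal N(0,\sigma^2)$ variable. By Lemma 3, $e_i$ and $s_i$ become $e$ and $\mathrm{Var}(Z\mid\omega,Y)$. Both vanish if $V=0$.

By Lemma 4, the margins $y_it_i$ become the solution $T$ of
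$$T=S+\chi\Lambda,\qquad\Lambda=-\ell'(T),\qquad S=Y(a\omega+ce)-\sigma G .$$
Put $U=\chi\Lambda$ and $J=\ell''(T)/(1+\chi\ell''(T))$. As a function of $S$, $\Lambda$ has derivative $-J$.

**Lemma 6.** *The limits satisfy*
$$\begin{cases}\mathbb E[UY(\omega+e)]=\delta\chi(a-1)q,\\ \mathbb E[UYe]=\delta qV\tau,\\ \mathbb EU^2=\delta(\sigma^2+qV\tau^2).\end{cases}\tag{12}$$
*If $V>0$, then $c\ge\delta\chi(1-c)$. In all cases,*
$$\mathbb Ee^2\le\delta qV.\tag{13}$$

*Proof.* Take the inner products of (7) with $m$ and with $v-am$. In the limit,
$$\delta(a-1)q=\mathbb E[\Lambda Y(\omega+e)],\qquad\delta\sigma^2=\mathbb E[\Lambda(U-\sigma G-\tau Ye)].\tag{14}$$
The first identity gives the first line of (12).

Next use the trace identities
$$p-\mathrm{tr}H^{-1}=\sum_i\ell_i''x_i^TH^{-1}x_i,\qquad\mathrm{tr}\,C-\mathrm{tr}(H^{-1}C)=\sum_i\ell_i''x_i^TCH^{-1}x_i .$$
By Lemma 4 and (2), they become
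$$\delta(1-\chi)=\chi\,\mathbb EJ,\qquad\delta(1-c)=c\,\mathbb E[J(1+\partial_\omega e)],\tag{15}$$
where the second requires $V>0$. The first shows that $\chi>0$ and $\delta+\mathbb EJ=\delta/\chi$. Since $J\le1/\chi$ and $\mathbb E(1+\partial_\omega e)\le1$, the second gives $c\ge\delta\chi(1-c)$.

The second line of (12) is trivial if $V=0$. For $V>0$, integrate by parts in $\omega$, using the formula for $\partial_\omega\log\mathbb P(Y|\omega)$ in (2):
$$\mathbb E[\Lambda Y\omega]=-q\,\mathbb E[J(a+c\,\partial_\omega e)]+\frac qV\,\mathbb E[\Lambda Ye].$$
All terms are integrable, since $J$ is bounded and $\Lambda,e\in L^2$. By (15), the first expectation on the right equals $\tau\mathbb EJ+\delta(1-c)$. Substitute into (14) and use $q+V=1$:
$$\mathbb E[\Lambda Ye]=qV\tau(\delta+\mathbb EJ)=\delta qV\tau/\chi .$$
This is the second line.

Integration by parts in $G$ gives $\mathbb E[UG]=\sigma\chi\mathbb EJ=\sigma\delta(1-\chi)$. Multiplying the second identity of (14) by $\chi$ now gives the third line.

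It remains to prove (13) when $V>0$. By (3), the component of $m$ orthogonal to $w^\star$ has squared norm $(qV+o(1))p$. Its inner products with the $x_i$ have the limiting law of $\omega+e-qZ$. By Lemma 7(b), the triple $(Z,Y,\omega+e-qZ)$ has the law of $(Z,Y,\sqrt{qV}(G+R))$ for some $R$ with $\mathbb ER^2\le\delta$.

Given $(Z,Y)$, the variable $\omega-qZ$ is $\mathcal N(0,qV)$. By (2), $\omega+e-qZ$ is an increasing function of it. The monotone coupling minimizes quadratic transport cost on the line. Therefore $\mathbb Ee^2\le qV\,\mathbb ER^2\le\delta qV$. ∎

### A.4 Solving the system

**Removing the smoothing.** Constants here do not depend on $L$. Let $\Lambda_i=-\ell'(y_it_i)\ge0$, so that $v-m=A^T\Lambda$. Since $w_{\rm opt}$ has zero loss,
$$\|v-m\|\le\|w_{\rm opt}-m\|\le\|m\| .$$
Lemma 7(a) then gives $\|\Lambda\|^2\le Kp$. The form of $\ell$ gives $(y_it_i)_-^2\le K(\Lambda_i/L+\Lambda_i^2/L^2)$, and hence $\|(Av)_-\|^2\le Kp/L$. By Lemma 7(a) again, $v$ lies within $K\sqrt{p/L}$ of $\overline{\mathcal W}$. Applying (4) to the projection of $v$ gives, with high probability,
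$$\|v-w_{\rm opt}\|\le KL^{-1/4}\sqrt p .$$

Now let $L\to\infty$ along a subsequence on which $\chi$ and $c$ converge. The parameters $a,\sigma$ converge to those of $w_{\rm opt}$. For each $L$ we have $U=S_--T_-$ and $\mathbb ET_-^2\le K/L$, so in the limit $U=S_-$, with convergence in $L^2$. Thus Lemma 6 holds with
$$U=\big(\sigma G+\tau Ye-aY(\omega+e)\big)_+ ,$$
and the margins of $w_{\rm opt}$ have the law of $S_+$, jointly with $(Z,Y)$. The bound on $\Lambda$, the identity $w_{\rm opt}^Tm=\|w_{\rm opt}\|^2$ and (5) give
$$\mathbb EU^2\le K\chi^2,\qquad a^2q+\sigma^2=aq\ge c_1^2.\tag{16}$$
In particular $a>0$. If $V>0$, then $0\le\tau\le a$, by the second line of (12) and $c\ge0$. If $V=0$, then $\tau$ plays no role and we set it to zero. We now show that $\sigma/a=\bar\sigma$.

**The value $\sigma/a$ is feasible.** By (13), $f(\sigma/a,\cdot)$ is concave. The last two lines of (12) say that this function and its derivative vanish at $\tau/a$. Its maximum is therefore zero.

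**No smaller value is feasible.** Suppose $\sigma>0$. Then (12) and (16) give $\chi>0$ and $a<1$. For $0\le r<1$, put
$$W_r=r(\sigma G+\tau Ye)-aY(\omega+e).$$
By the first line of (12),
$$\mathbb E[UW_r]=r\,\mathbb EU^2+(1-r)\,a\,\delta\chi(1-a)q>r\,\mathbb EU^2 .$$
Since $U\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E(W_r)_+^2>r^2\,\mathbb EU^2=\delta r^2(\sigma^2+qV\tau^2).$$
This says that $f(r\sigma/a,\,r\tau/a)>0$, with $r\tau/a\in[0,1]$. Hence $\sigma/a=\bar\sigma$. By (16),
$$\frac{\|w_{\rm opt}\|}{\sqrt p}\to\sqrt{aq}=\frac q{\sqrt{q+\bar\sigma^2}}.\tag{17}$$

**The margins.** There are three cases.

- If $\sigma>0$ and $V>0$, then $\partial_\tau^2f(\bar\sigma,\cdot)<2\mathbb Ee^2-2\delta qV\le0$. So $\tau/a$ is the unique maximizer $\bar\tau$. Also $c\ge\delta\chi(1-c)$ forces $c>0$, so $\bar\tau<1$.
- If $V=0$, then $e=0$ and $\bar\tau=0$.
- If $\sigma=0$, then $a=1$ and $\|w_{\rm opt}-m\|=o(\sqrt p)$. The margins have the law of $Y(\omega+e)$, which must be nonnegative, and $\bar\tau=0$.

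In each case the margins of $w_{\rm opt}$ have the law of $a\bar S_+$.

**Returning to the original sample size.** By Assumption 2, $\|m_{n_\pm}-m_n\|=o_P(\sqrt p)$. The three sample sizes therefore share the same limit $q$, and (17) has the same value at $n_-$ and $n_+$. The cones are nested:
$$\overline{\mathcal W}_{n_+}\subset\overline{\mathcal W}_n\subset\overline{\mathcal W}_{n_-}.$$
Since $\|w_{\rm opt}\|^2=\|m\|^2-\mathrm{dist}(m,\overline{\mathcal W})^2$, the limit (17) also holds at $n$. By (4), the projections at $n$ and $n_+$ differ by $o_P(\sqrt p)$. As $n_+-n=o(n)$, their margins have the same limiting law.

Every subsequence has a further subsequence with these limits. Together with (5) and (6), this proves Theorems 1 and 2. ∎

## B. Proof of Theorem 3

**Conditioning on the support set.** We use a standard device from random convex programming [3]. Order vectors lexicographically by $(\psi_p(w),\|w\|)$. For $I\subset[n]$, let $w_I$ be the minimizer under the constraints indexed by $I$, when it exists.

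If $I$ is the set of tight constraints at $\hat w_\psi$, then $\hat w_\psi=w_I$. Otherwise a short step toward a better point would remain feasible and would improve on $\hat w_\psi$. The tight set therefore equals $I$ exactly when both of the following hold:

- $w_I$ exists and is tight on all of $I$;
- $y_jx_j^Tw_I>1$ for every $j\notin I$.

Condition on $w^\star$, on this event and on the samples in $I$. The remaining samples are then i.i.d. from the data distribution conditioned on $yx^Tw_I>1$.

Rescale $\hat w_\psi$ to have norm $\sqrt p$. Let $\alpha$ be its cosine with $w^\star$, $\gamma$ the rescaled constraint level, and $\theta$ the fraction of slack constraints. Let $\nu$ be the empirical law of $(y_iz_i,\ y_ix_i^T\hat w_\psi)$. These quantities are tight. By the Glivenko–Cantelli theorem, every subsequential limit satisfies, almost surely on $\{\alpha>0\}$,
$$\nu=(1-\theta)\nu'+\theta\,\mathrm{Law}\big((YZ,T_\alpha)\mid T_\alpha>\gamma\big),\qquad T_\alpha=\alpha YZ+\sqrt{1-\alpha^2}\,G.\tag{18}$$
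Here $\gamma\ge0$, and $\nu'$ is a probability law supported on $\mathbb R\times\{\gamma\}$.

**The optimal law is not of this form.** Put $N=\sqrt{q+\bar\sigma^2}$ and $\bar\alpha=q/N$. Let $\bar\nu$ be the law in Theorem 2, and suppose that it has the form (18) with $\alpha=\bar\alpha$. Jointly with $YZ$, the variable $NT_{\bar\alpha}$ has the law of $S_0=Y\omega-\bar\sigma G$.

If $\bar\sigma>0$, then $\bar S$ and $S_0$ have real-analytic densities, since both laws are Gaussian convolutions. By (18), these densities are proportional on $(N\gamma,\infty)$. They are therefore proportional everywhere, and hence equal. This is impossible, because
$$\mathbb E\bar S-\mathbb ES_0=(1-\bar\tau)\,\mathbb E[Ye]>0 .$$

If $\bar\sigma=0$, then $\bar S=Y(\omega+e)\ge0$ has no atoms, by (2). Hence $\theta=1$. Comparing first marginals in (18) shows that the event $\{Y\omega>N\gamma\}$ is independent of $YZ$. But given $(Y,Z)$, the variable $Y\omega$ is $\mathcal N(qYZ,qV)$. So the conditional probability of this event is strictly increasing in $YZ$, a contradiction.

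**A uniform gap.** By (6) and Theorem 2, every subsequential limit satisfies
$$\alpha\le\bar\alpha,\qquad\mathrm{dist}(\nu,\bar\nu)\le K\sqrt{\bar\alpha-\alpha},$$
where $K$ depends only on $(\rho,\delta)$. Consider all deterministic pairs $(\alpha,\nu)$ that satisfy these inequalities and (18). This family depends only on $(\rho,\delta,q)$.

Suppose that it contains a sequence with $\alpha\to\bar\alpha$. Then $\nu\to\bar\nu$, so $\gamma$ stays bounded. Passing to a subsequence on which $\gamma$ and $\theta$ converge shows that $\bar\nu$ has the form (18) with $\alpha=\bar\alpha$. We have just excluded this. Hence $\alpha$ is bounded away from $\bar\alpha$ over the whole family, which proves the theorem. ∎

## C. Proof of Corollary 1

Under the stated hypotheses, Theorem 2 of [2] gives the following. For any sequence of sample sizes with $p/n\to\delta$, a posterior draw $w$ satisfies $|w^Tw^\star|/p\xrightarrow{P}q^*$. The event in Assumption 1 has probability $1-o(1)$, so this convergence persists after conditioning the prior on it.

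At a calm sample size, Lemma 1 gives $w^Tw^\star/p\approx q_p$. Hence $q_p\xrightarrow{P}q^*$ and $\mathrm{mmse}\to1-q^*$ at such sizes. Apply this to calm sizes in $[n-2k,n-k]$ and in $[n+k,n+2k]$. Monotonicity of $\mathrm{mmse}$ gives Assumption 2, and the martingale property gives $q_p\xrightarrow{P}q^*$ at $n$. Theorems 1 and 3 now apply. ∎

## D. Mathematical Tools

We use only the one-sided Gaussian min-max inequality, which needs no convexity.

**Gordon's inequality** [11, 20]. *Let $\Gamma,g,h$ have independent standard normal entries. Let $(a,t)$ and $b$ range over compact sets, and let $F$ be continuous. For every real $r$,*
$$\mathbb P\Big\{\min_{(a,t)}\max_b\ b^T\Gamma a+F(a,t,b)\le r\Big\}\le2\,\mathbb P\Big\{\min_{(a,t)}\max_b\ \|a\|g^Tb+\|b\|h^Ta+F(a,t,b)\le r\Big\}.$$

Let $\mathcal G$ be the set of laws of $(Z,Y,G+R)$, where $G$ is independent of $(Z,Y)$ and $R$ is any jointly defined variable with $\mathbb ER^2\le\delta$. By tightness and Fatou's lemma, $\mathcal G$ is weakly compact.

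Part (b) of the next lemma is a form of the Wasserstein bound of [15]. Parts (a) and (c) follow the usual analysis of the max-margin classifier [8, 13]. We give proofs in order to cover all monotone links.

**Lemma 7.** *Let $\delta>\delta^*$ and let Assumption 1 hold. There are $c_0,c_1>0$, depending only on $(\rho,\delta)$, with the following properties.*

*(a) With high probability, $\|A^T\mu\|\ge c_0\|\mu\|$ for all $\mu\ge0$, and $\mathrm{dist}(w,\overline{\mathcal W})\le\|(Aw)_-\|/c_0$ for all $w$.*

*(b) Uniformly over $w\perp w^\star$ with $\|w\|=\sqrt p$, the empirical law of $(z_i,y_i,x_i^Tw)$ is within $o_P(1)$ of $\mathcal G$.*

*(c) With high probability, the max-margin classifier exists and its cosine with $w^\star$ is at least $c_1$.*

*Proof.* Condition on $w^\star$, $z$ and $y$. The restriction of $\sqrt p\,X$ to $(w^\star)^\perp$ is an $n\times(p-1)$ standard Gaussian matrix $\Gamma$. Below, $g\in\mathbb R^n$ and $h\in\mathbb R^{p-1}$.

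*Part (b).* Fix $\epsilon>0$. Let $\mathcal T$ be the compact set of $t\in\mathbb R^n$ with $\|t\|\le K\sqrt p$ for which the empirical law of $(z_i,y_i,t_i)$ is at distance at least $\epsilon$ from $\mathcal G$. Apply Gordon's inequality to $b^T(\Gamma a-t)$, with unit vectors $a,b$ and $t\in\mathcal T$:
$$\mathbb P\{\Gamma a\in\mathcal T\text{ for some unit }a\}\le2\,\mathbb P\{\mathrm{dist}(g,\mathcal T)\le\|h\|\}.$$
The empirical law of $(z_i,y_i,g_i)$ converges to that of $(Z,Y,G)$, and $\|h\|^2/n\to\delta$. So if $\|t-g\|\le\|h\|$, every limit of the empirical laws of $(z_i,y_i,t_i)$ lies in $\mathcal G$. The right side therefore tends to zero.

*Part (a).* Choose $\gamma\ge0$ and $|\alpha|<1$, with $\beta=\sqrt{1-\alpha^2}$, such that
$$\mathbb E(\gamma-\alpha YZ-\beta G)_+^2<\delta\beta^2,\qquad\mathbb E(\gamma+G)_+^2>\delta.\tag{19}$$
If $\delta<1/2$, take $\gamma=0$ and use $\delta>\delta^*$. Otherwise, let $\gamma_0\ge0$ solve $\mathbb E(\gamma_0+G)_+^2=\delta$. At $(\gamma,\alpha)=(\gamma_0,0)$ the two sides of the first inequality are equal. Their difference has $\alpha$-derivative $-2\,\mathbb E[YZ]\,\mathbb E(\gamma_0+G)_+<0$. Take a small $\alpha>0$ and then $\gamma$ slightly above $\gamma_0$.

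Let $\tilde z_i=\sqrt p\,y_iz_i/\|w^\star\|$. Then
$$\sqrt p\,\|A^T\mu\|\ge\alpha\,\mu^T\tilde z+\beta\,\|\Gamma^T\mathrm{diag}(y)\mu\| .$$
Subtract $\gamma\|\mu\|_1$ and minimize the right side over unit $\mu\ge0$. The auxiliary problem in Gordon's inequality has value at least
$$\beta\|h\|-\|(\gamma\mathbf 1-\alpha\tilde z-\beta g)_+\| .$$
By (19), this exceeds $c_0\sqrt p$ with high probability for some $c_0>0$. Hence, with high probability,
$$\sqrt p\,\|A^T\mu\|\ge\gamma\|\mu\|_1+c_0\sqrt p\,\|\mu\|\qquad\text{for all }\mu\ge0.\tag{20}$$

For the distance bound, write the projection of $w$ onto $\overline{\mathcal W}$ as $w+A^T\mu$ with $\mu\ge0$. This projection is orthogonal to $A^T\mu$. So
$$\|A^T\mu\|^2=-\mu^TAw\le\|\mu\|\,\|(Aw)_-\|,$$
and (20) completes the proof.

*Part (c).* By (20) and the minimax theorem, the max-margin classifier of norm $\sqrt p$ has all margins above $\gamma$. Suppose that its cosine with $w^\star$ has a limit point $\alpha'\le0$, and put $\beta'=\sqrt{1-\alpha'^2}$. By (b),
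$$Y(\alpha'Z+\beta'(G+R))\ge\gamma$$
for some $R$ with $\mathbb ER^2\le\delta$. With the standard normal variable $N'=-\alpha'Z-\beta'G$, this implies $\mathbb E(\gamma+YN')_+^2\le\delta$.

The odd part $\phi$ of $t\mapsto(\gamma+t)_+^2$ is nondecreasing. Hence $\mathbb E[\phi(N')\mid Z]$ is nondecreasing in $Z$, and
$$\mathbb E(\gamma+YN')_+^2=\mathbb E(\gamma+G)_+^2+2\,\mathrm{Cov}\big(\rho(Z),\,\mathbb E[\phi(N')\mid Z]\big)>\delta ,$$
a contradiction. Compactness of $\mathcal G$ and of $[-1,0]$ gives the uniform constant $c_1$. ∎
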